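# Exact Top-k Manifold Ranking: Nearly Tight Probe Bounds on Bounded-Degree Graphs and an Identity-Testing Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Manifold ranking (MR) scores images by diffusion on a k-NN graph with heat-kernel weights. Lin, Wei, and Wong proposed two index-free algorithms for the exact top-k set. The stated cost of the first is quadratic in $1/\gamma$, where $\gamma$ is the gap between the $k$th and $(k+1)$th scores. The stated cost of the second is $O(n\log n)$. This article studies how far these bounds can be improved.

For a fixed damping factor $\alpha\ge1/2$ and a fixed degree bound $\Delta>k\ge2$, we determine the randomized and the deterministic number of adjacency-list probes, up to factors polylogarithmic in $n/\gamma$. The result holds for every bound $\rho\ge 8\Delta$ on the ratio of edge weights, and the exponent depends on $\rho$. For $\alpha=0.99$ and $\Delta=10$, as $\rho$ grows, the randomized cost rises from about $\gamma^{-0.66}$ to $\gamma^{-1.59}$, and the deterministic cost from about $\gamma^{-0.99}$ to $\gamma^{-7.74}$.

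With no bound on the gap or the degree, and with integer features written in binary, we show that a deterministic polynomial-time algorithm for exact top-k MR would derandomize symbolic determinant identity testing. All our hard instances use high-dimensional features.

**Additional Key Words and Phrases:** Manifold ranking, top-k search, lower bounds, local algorithms

## 1 INTRODUCTION

Image retrieval returns the images of a database that are most similar to a query. Manifold ranking [19] measures similarity by spreading information from the query through the k-NN graph of the feature vectors. Only a few images are returned, so one would like to find them without building an index and without reading the whole graph.

### 1.1 Exact Top-k Search and Its Gap

*Definition 1 (Top-k MR Search).* Given a k-NN graph and a query node $q$, return the $k$ nodes with the highest MR scores. The *gap* is the difference between the $k$th and the $(k+1)$th highest scores.

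Lin, Wei, and Wong [13] give two algorithms for this problem. For *MCMR*, which samples weighted random walks, they state a cost proportional to $\log n/\text{gap}^2$. For *MCMR+*, which alternates local search with sampling, they state a cost of $O(n\log n)$. The latter bound drops, on empirical grounds, a factor exponential in the number of refinement rounds. Their analysis assumes that degrees are at most $2k$.

Two questions follow. What is the best possible dependence on the gap when degrees are bounded? Can the dependence on the gap be removed?

### 1.2 Our Results

Let the degrees be at most $\Delta=b+1$, and let the gap be at least $\gamma$. Let the *spread*, the ratio of the largest edge weight to the smallest, be at most $\rho\in[1,\infty]$. The spread is governed by the bandwidth of the heat kernel: a narrow kernel gives a large spread. For damping factor $\alpha$, define

$$\theta(\xi)=\operatorname{arccosh}\frac{\cosh\xi}{\alpha},\qquad \xi_R=\max\Big\{0,\ \frac{\ln b}{2}-\frac{\ln\rho}{2R}\Big\},\qquad \Lambda(R)=R\,\theta(\xi_R).$$

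Let $R_{\rm rand}$ and $R_{\rm det}$ be the least integers $R\ge1$ that satisfy, respectively,

$$e^{-2\Lambda(R)}\,b^{-R/2}\le\gamma\qquad\text{and}\qquad e^{-2\Lambda(R)}\le\gamma .$$

Put $T_{\rm rand}=b^{R_{\rm rand}}$ and $T_{\rm det}=b^{R_{\rm det}}$. Our contributions, for $2\le k<\Delta$ and $1/2\le\alpha<1$, are as follows.

- **Upper bounds (Theorem 1).** Up to polylogarithmic factors, for fixed $\alpha$ and $\Delta$, a randomized index-free algorithm needs only $T_{\rm rand}$ probes and a deterministic one only $T_{\rm det}$. The main tool is an inequality showing that trees with geometrically decreasing weights have, up to these factors, the most slowly decaying scores.
- **Matching lower bounds (Theorem 2).** For $\rho\ge8\Delta$ and small $\gamma$, every bounded-error algorithm needs $\Omega(T_{\rm rand})$ probes, and every deterministic or zero-error algorithm needs $\Omega(T_{\rm det})$.
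- **Typical queries (Corollary 1).** Whatever the weights are, the upper bounds for $\rho=1$ hold for all but a small constant fraction of the query nodes.
- **A barrier without a gap (Theorem 3).** On binary-encoded features, with no degree bound, exact top-k MR search can compute the sign of the lowest coefficient of a determinant whose entries have exponentially large degree.

For constant $\rho$ and for $\rho=\infty$, the two bounds are powers of $1/\gamma$, with exponents

$$\frac{2\ln b}{\ln b+4\theta}\ \ \text{(randomized)},\qquad \frac{\ln b}{2\theta}\ \ \text{(deterministic)}.$$

Here $\theta=\theta(\frac12\ln b)$ for constant $\rho$, and $\theta=\theta(0)$ for $\rho=\infty$. Table 1 gives the values for the damping factor used in [13].

Table 1. Optimal Exponents of $1/\gamma$ for $\alpha=0.99$ and $\Delta=2k$

| Spread | Randomized, $k=5$ | Deterministic, $k=5$ | Randomized, $k=20$ | Deterministic, $k=20$ |
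|---|---|---|---|---|
| Constant | 0.66 | 0.99 | 0.66 | 0.99 |
| Unbounded | 1.59 | 7.74 | 1.73 | 12.90 |

Thus the exponent 2 can always be lowered on bounded-degree graphs, but for unbounded spread the optimum tends to 2 as $\alpha\to1$. The deterministic exponent then grows like $\ln b/\sqrt{8(1-\alpha)}$.

Section 2 gives the preliminaries and Section 3 reviews related work. Sections 4 and 5 prove the upper and lower bounds. Section 6 proves the barrier, and Section 7 concludes.

## 2 PRELIMINARIES

Two images are adjacent when one is among the $k$ nearest neighbours of the other. An edge $uv$ has weight $A_{uv}=\exp(-\|p_u-p_v\|^2/2\sigma^2)$, where $p_u,p_v$ are the feature vectors. A *probe* of a node returns its neighbours and the weights of its edges. As in [13], the graph is given, and the query node takes part in the ranking. Table 2 lists the main symbols. Norms without a subscript are Euclidean.

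Table 2. The List of Symbols

| Symbol | Description |
|---|---|
| $n$, $\delta$ | The number of nodes, and $1-\alpha$ |
| $C$ | The diagonal matrix with entries $C_v=\sum_uA_{uv}$ |
| $W$, $G$ | $W=C^{-1/2}AC^{-1/2}$ and $G=(I-\alpha W)^{-1}$ |
| $g_q$ | The vector $Ge_q$; the MR scores are $x_q=\delta g_q$ |
| $\tau_m(g)$ | The sum of squares of all but the $m$ largest entries of $g$ |

We have $\|W\|=1$, so $\frac12I\preceq G\preceq\delta^{-1}I$. Multiplying all weights by a constant leaves the scores unchanged.

Define the *potential* $h_v=g_q(v)\sqrt{C_q/C_v}$. It satisfies

$$(C-\alpha A)h=C_qe_q,\qquad x_q(v)=\delta\sqrt{C_v/C_q}\;h_v,\qquad 1\le h_q\le1/\delta. \tag{1}$$

For $v\ne q$, the value $h_v$ is $\alpha$ times a weighted average of the neighbouring values. Hence $h_v\le\alpha h_q$.

The function $\theta$ has derivative $\theta'(\xi)=\sinh\xi/\sqrt{\sinh^2\xi+1-\alpha^2}$. So it is convex on $\mathbb R$, and $0\le\theta'(\xi)<1$ for $\xi\ge0$. Since $\cosh(\xi+t)\le e^t\cosh\xi$ for $t\ge0$, we have $\theta(\xi)\ge\xi+\delta$. Since $\xi_R$ is nondecreasing in $R$,

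$$\Lambda(R+1)\ge\Lambda(R)+\theta(0). \tag{2}$$

Our hard instances are turned into feature vectors by a standard embedding.

**Lemma 1.** *Consider a simple graph with positive weights $c_e$ and minimum degree at least $k$. Suppose every edge $e$ has an endpoint at which at most $k$ edges, including $e$, weigh at least $c_e$. Then the graph is the k-NN graph of a point set under any tie-breaking rule, and the heat-kernel weights for $\sigma=1$ are proportional to $c_e$. If all $\ln c_e$ are integers, integer points can be computed in time polynomial in the size of the graph and the bit length of these integers.*

*Proof.* Choose $B_0$ so that all $B_e=B_0+\ln c_e$ are positive. Give each edge $e$ a coordinate in which one endpoint has value $B_e$, the other has value 1, and all other nodes have value 0. Give each node private coordinates that raise its squared norm to a common value $Z$. In the integer case, write the deficit greedily as a sum of squares.

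The squared distance is $2Z-2B_e$ across an edge $e$, and $2Z$ between non-adjacent nodes. So each node selects its $k$ heaviest edges, every edge is selected, and $A_e=e^{B_0-Z}c_e$. □

Once $B_0$ and $Z$ are fixed, the vector of a node depends only on the weights of its own edges.

We will also attach cliques. Suppose a node $y$ forms a clique with $k$ new non-query nodes, and all clique edges have weight $\omega$. By (1), each new node has potential $\alpha h_y/(k-\alpha(k-1))$. After the new nodes are eliminated, the clique contributes $\chi\omega$ to the diagonal entry of $y$ in $C-\alpha A$, where

$$\chi=k\Big(1-\frac{\alpha^2}{k-\alpha(k-1)}\Big)\in(0,k). \tag{3}$$

## 3 RELATED WORK

**Manifold Ranking.** Fujiwara et al. [9] compute exact scores from a precomputed factorization, with a quadratic number of arithmetic operations. The index-free methods of [13] are our starting point, but we use none of their theorems.

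**Local PageRank Estimation.** The push operation is that of Andersen, Chung, and Lang [2], and its combination with sampling follows Lofgren, Banerjee, and Goel [14]. Recent tight bounds include those of Bertram and Jensen [4] for relative error on undirected graphs, and those of Jiang et al. [11] for single-source queries on general graphs. Cui, Wei, and Yang [6] give faster push algorithms and single-pair lower bounds.

The closest result in form is that of Thorup et al. [16]. They find an exponent, depending on the in-degree and the damping factor, for PageRank centrality in directed graphs. To our knowledge, the dependence on edge weights found here is new.

**Techniques.** Hiding biased coins at the boundary of a tree is an idea of Andoni, Krauthgamer, and Pogrow [3]. Sampling only the error of a deterministic approximation is classical for integral equations [10], as is comparing an adaptive solver with the best $m$-term approximation [5]. The rate $\theta(0)$ is the decay rate of Demko, Moss, and Smith [7]. Lemma 2 is similar in spirit to Virág's bound on the speed of random walks [17].

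**Hardness of Kernel Computations.** Alman et al. [1] prove conditional lower bounds for linear systems on complete Gaussian-kernel graphs. Section 6 concerns sparse graphs and a single comparison. It combines Kronecker substitution with Yuval's idea [18] of placing weights in exponents.

## 4 UPPER BOUND: TWO-SIDED SEARCH

### 4.1 Overview

The algorithm runs local search from the query and from each candidate answer. The error that remains is bilinear in the two residue vectors. The deterministic algorithm discards this error, and the randomized algorithm estimates it by random walks. Both costs are determined by how fast the sorted scores decay, which we bound first.

### 4.2 The Decay of MR Scores

Fix $\xi\ge0$ and $\ell$ with $0<\ell-\ln b\le1$. Let $\kappa=\theta'(\xi)$ and $\beta=\theta(\xi)-\kappa\xi$ be the slope and intercept of the tangent to $\theta$ at $\xi$. Define

$$\frac1p=\frac{1+\kappa}{2}+\frac{\beta}{\ell},\qquad s=\frac{p(1+\kappa)}2 .$$

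Since $\delta\le\beta\le\theta(0)<1.32$ and $\ell>\ln2$, we have $1/3<p<2$. Also $0<s<p$ and $1-s=p\beta/\ell\ge\delta/(3\ell)$.

**Lemma 2.** *On every weighted graph of maximum degree at most $b+1$, and for every $q$,*

$$\sum_v g_q(v)^p\,(C_v/C_q)^{p\kappa/2}\le K:=\frac{25\Delta\ell}{\delta^4(\ell-\ln b)} .$$

*Proof.* Scale the weights so that $C_q=1$, and restrict to the component of $q$. The sum is then $\sum_vC_v^sh_v^p$. For each ordered pair of adjacent nodes, put

$$j_{vy}=A_{vy}(h_v-\alpha h_y),\qquad \Phi_{vy}=(j_{vy})_+^{\,s}\;h_v^{\,p-s}.$$

We show that $\Phi$ contracts at every node other than $q$.

Fix $v\ne q$. By (1), $\sum_yj_{vy}=0$. If some term is positive, then some term is negative, so at most $b$ terms are positive. Concavity and subadditivity of $t\mapsto t^s$ give

$$\sum_y\Phi_{vy}\le b^{1-s}\sum_{y:\,j_{vy}<0}|j_{vy}|^s\,h_v^{p-s}. \tag{4}$$

Take $y$ with $j_{vy}<0$, and let $F=h_v/h_y\in(0,\alpha)$. Define $\zeta\in\mathbb R$ by

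$$e^{2\zeta}=\frac{\alpha-F}{F(1-\alpha F)}.$$

The number $w=e^\zeta F$ is less than 1 and satisfies $\alpha(w+1/w)=2\cosh\zeta$. Hence $F=e^{-\zeta-\theta(\zeta)}$.

We have $|j_{vy}|/j_{yv}=(\alpha-F)/(1-\alpha F)=Fe^{2\zeta}$. So the term of $y$ on the right of (4) equals $\Phi_{yv}$ times

$$b^{1-s}F^pe^{2s\zeta}=b^{1-s}e^{-p(\theta(\zeta)-\kappa\zeta)}\le b^{1-s}e^{-p\beta}=e^{-(1-s)(\ell-\ln b)}=:\eta .$$

The inequality holds because the convex function $\theta$ lies above its tangent. Thus $\sum_y\Phi_{vy}\le\eta\sum_y\Phi_{yv}$.

At the query, $\sum_y\Phi_{qy}\le\Delta h_q^p\le\Delta\delta^{-2}$. Summing over all nodes gives

$$\sum_{v,y}\Phi_{vy}\le\frac{\Delta\delta^{-2}}{1-\eta}\le\frac{6\Delta\ell}{\delta^3(\ell-\ln b)} .$$

It remains to pass from edges to nodes. For $v\ne q$, equation (1) gives $\sum_yj_{yv}=(\alpha^{-1}-\alpha)C_vh_v\ge\delta C_vh_v$. Moreover, $j_{yv}>0$ implies $h_y>\alpha h_v$. Therefore

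$$\sum_y\Phi_{yv}\ge(\alpha h_v)^{p-s}(\delta C_vh_v)^s\ge\tfrac{\delta}{4}\,C_v^sh_v^p .$$

Sum over $v\neq q$ and add $h_q^p\le\delta^{-2}$. □

**Lemma 3.** *Let the spread be at most $\rho$. For an integer $R\ge1$, let $m=\lceil eb^R\rceil$ and $K_R=25\Delta R(1+\ln b)/\delta^4$. Then every node $v$ satisfies*

$$\tau_m(g_v)\le\Delta K_R^6\,e^{-2\Lambda(R)} .$$

*Proof.* Apply Lemma 2 with $\xi=\xi_R$ and $\ell=\ln b+1/R$. Any two weighted degrees are within a factor $\Delta\rho$, so $\|g_v\|_p^2\le K_R^6(\Delta\rho)^\kappa$. If $\xi_R=0$, then $\kappa=0$ and the last factor is 1, even for $\rho=\infty$.

Every entry after the $m$ largest is at most $\|g_v\|_p\,m^{-1/p}$. Since $m\ge e^{\ell R}$,

$$\tau_m(g_v)\le\|g_v\|_p^2\,m^{1-2/p}\le\|g_v\|_p^2\,e^{-2\Lambda(R)}\,e^{\kappa R(2\xi_R-\ln b)} . \tag{5}$$

If $\xi_R>0$, the last factor equals $\rho^{-\kappa}$. Otherwise it equals 1. □

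### 4.3 The Local Search Phase

A search from $v$ keeps a reserve vector $\hat g_v$ and a residue vector $r_v$, initially $0$ and $e_v$. A *push* at $y$ adds $r_v(y)e_y$ to the reserve and subtracts $r_v(y)(I-\alpha W)e_y$ from the residue. It costs at most $\Delta+1$ probes. Both vectors stay nonnegative, and

$$g_v=\hat g_v+Gr_v. \tag{6}$$

*Local Search*$(v,R)$ always pushes a node of largest residue. It stops after $\lceil(m/\delta)\ln(16/(\delta\gamma^2))\rceil$ pushes, where $m=\lceil eb^R\rceil$.

**Lemma 4.** *On termination, $\|r_v\|^2\le2\tau_m(g_v)/\delta+\gamma^2/8$.*

*Proof.* Write $r=r_v$, $\tau=\tau_m(g_v)$, and $E=r^{\mathsf T}Gr$. A push at $y$ lowers $E$ by exactly $r(y)^2$. By (6), $0\le r\le g_v$ entrywise, so

$$\delta E\le\|r\|^2\le m\|r\|_\infty^2+\tau .$$

Hence a push takes $E-\tau/\delta$ to at most $(1-\delta/m)(E-\tau/\delta)$. Initially $E\le1/\delta$, and always $\|r\|^2\le2E$. □

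Applying (6) from both ends gives

$$g_q(v)=\hat g_q(v)+\hat g_v^{\mathsf T}r_q+r_v^{\mathsf T}Gr_q. \tag{7}$$

### 4.4 The Estimation Phase

Given a residue vector $r$, draw a start node $y$ with probability $r(y)^2/\|r\|^2$. Run the walk that stops with probability $\delta$ at each step and otherwise moves according to $C^{-1}A$. If it ends at $z$, output the vector

$$Y=\frac{\|r\|^2}{\delta\,r(y)}\sqrt{C_y/C_z}\;e_z .$$

A walk costs $O(1/\delta)$ probes in expectation.

**Lemma 5.** *We have $\mathbb E\,Y=Gr$, and $\mathbb E(w^{\mathsf T}Y)^2\le\|r\|^2\|w\|^2/\delta^2$ for every vector $w$.*

*Proof.* Let $\Pi_{yz}$ be the probability that the walk from $y$ ends at $z$. Then $\delta G_{yz}=\sqrt{C_y/C_z}\,\Pi_{yz}$, which gives the mean. Reversibility gives $C_y\Pi_{yz}=C_z\Pi_{zy}$, so

$$\mathbb E(w^{\mathsf T}Y)^2\le\frac{\|r\|^2}{\delta^2}\sum_zw(z)^2\sum_y\Pi_{zy}=\frac{\|r\|^2\|w\|^2}{\delta^2}.\qquad\square$$

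### 4.5 Implementation Details

The next lemma limits the number of candidates. Let $g^*$ be the $k$th largest entry of $g_q$, and let $Q=\lceil2(k+1)\Delta/\delta^2\rceil$.

**Lemma 6.** *If the gap is positive, then $\tau_k(g_q)\le Q\,(g^*)^2$. All top-k nodes lie within $R_0=k+2+\lceil\delta^{-1}\ln(\sqrt Q/\delta)\rceil$ edges of $q$.*

*Proof.* Write $g=g_q$. Let $S$ consist of $q$ and the top-k nodes, let $B$ be its set of outside neighbours, and let $U$ be the remaining nodes. Then $\|g_B\|^2\le(k+1)\Delta(g^*)^2$, and

$$g_U=\alpha W_{UU}\,g_U+\alpha W_{UB}\,g_B. \tag{8}$$

Thus $\|g_U\|\le(\alpha/\delta)\|g_B\|$. Allowing $(g^*)^2$ for $q$, in case it is outside the top $k$, proves the first claim.

For the second claim, one of the spheres of radius $1,\dots,k+1$ around $q$ contains no top-k node. Let $B$ now be that sphere and $U$ its exterior. Expanding (8) as a series shows that a node $i$ edges beyond $B$ has value at most $\alpha^i\|g_B\|/\delta\le\alpha^i\sqrt Q\,g^*/\delta$. This is less than $g^*$ outside radius $R_0$. □

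**ALGORITHM 1: Two-Sided Search**

1. Run *Local Search*$(q,R)$.
2. Estimate each entry of $\hat g_q+Gr_q$ by the median of $O(\log n)$ means, each over $\lceil512(Q+1)/\delta^3\rceil$ walks. Keep as candidates the at most $k+4Q$ nodes with the largest positive estimates.
3. Run *Local Search*$(v,R)$ for each candidate $v$.
4. Estimate each $r_v^{\mathsf T}Gr_q$ by the median of $O(\log n)$ means, each over $N_w=\lceil64\|r_q\|^2\max_v\|r_v\|^2/\gamma^2\rceil$ fresh walks.
5. Evaluate (7) and return the $k$ best candidates.

The deterministic version takes the ball of radius $R_0$ as its candidate set, skips Steps 2 and 4, and drops the last term of (7).

### 4.6 Theoretical Analysis

**Theorem 1.** *Let $2\le k<\Delta$, $1/2\le\alpha<1$, and $0<\gamma\le1/2$. Suppose that the degrees are at most $\Delta$, the spread is at most $\rho$, and the gap is at least $\gamma$, and that these bounds are known.*

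*(a) The top-k set can be found with probability at least $1-1/n$ using an expected number of probes at most*

$$T_{\rm rand}\cdot\log n\cdot\operatorname{poly}\big(\Delta,\ 1/\delta,\ \log(2/\gamma)\big).$$

*(b) It can be found deterministically with $O(T_{\rm det}\log^c(2/\gamma))$ probes. Here $c$ and the implied constant depend only on $\alpha$ and $\Delta$.*

*Proof.* The gap in $g_q$ is at least $\gamma/\delta$. It therefore suffices to include the top-k nodes among the candidates and to estimate every candidate with error below $\gamma/(2\delta)$.

(a) Take $R=R_{\rm rand}$. Since $m>k$ and $g^*\ge\gamma$, Lemmas 4 and 6 give $\|r_q\|^2\le2(Q+1)(g^*)^2/\delta$. By Lemma 5 and Chebyshev's inequality, each mean in Step 2 has error below $g^*/4$ with probability at least $15/16$. So all medians have such error with probability at least $1-1/(2n)$.

In that event every top-k node has an estimate above $3g^*/4$, and every node with such an estimate has true value above $g^*/2$. By Lemma 6 there are at most $k+4Q$ of the latter. Hence the candidates contain the answer.

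In the same way, Step 4 has error below $\gamma/(2\delta)$ for all candidates with probability at least $1-1/(2n)$.

By Lemmas 3 and 4,

$$N_w=O\big(1+\Delta^2K_R^{12}\delta^{-2}\,e^{-4\Lambda(R)}/\gamma^2\big).$$

By the definition of $R_{\rm rand}$, we have $e^{-4\Lambda(R)}/\gamma^2\le b^R$ and $R=O(\log(2/\gamma))$. Adding the costs of the pushes and the walks proves (a).

(b) By (2), some $R=R_{\rm det}+O(1+\log\log(2/\gamma))$ makes the bound of Lemma 3 at most $\delta\gamma/8$. Lemma 4 then bounds the dropped term by

$$\|r_v\|\,\|r_q\|/\delta\le(\gamma/4+\gamma^2/8)/\delta<\gamma/(2\delta).$$

There are $O(1)$ candidates, and each search costs $O(b^R\log(2/\gamma))$ probes. □

**Corollary 1.** *Fix $\alpha$, $k$, $\Delta$ as above, and fix $\varepsilon>0$. On every graph of maximum degree at most $\Delta$, whatever its spread, and for every $\gamma$, the guarantees of Theorem 1 with $\rho=1$ hold for all but $\varepsilon n$ query nodes. The constants depend on $\alpha$, $\Delta$, and $\varepsilon$.*

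*Proof.* Take $\xi=\frac12\ln b$ and $\ell=\ln b+1/R$. Sum Lemma 2 over $q$ and pair the terms $(q,v)$ and $(v,q)$. Since $G$ is symmetric and $t+1/t\ge2$, we get $\sum_q\|g_q\|_p^p\le K_Rn$.

By Markov's inequality, at most $\varepsilon n$ nodes lie within distance $R_0$ of a node $v$ with $\|g_v\|_p^p>\Delta^{R_0+1}K_R/\varepsilon$. For any other query, use the ball of radius $R_0$ as the candidate set. Inequality (5) then gives Lemma 3 for $\rho=1$, up to a constant factor, at every candidate. □

## 5 LOWER BOUND

### 5.1 Overview

We attach $k$ weighted trees to the query and hide one bit at each leaf. The top-k set omits the root of exactly one tree, and the bits decide which one. The weights fall geometrically with depth, as fast as the spread allows, until the walk has no outward drift.

Throughout this section, constants depend only on $\alpha$ and $\Delta$.

### 5.2 The Hard Instance

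Let $\rho\ge8\Delta$. For a depth $R$, put

$$T=b^R,\qquad \lambda=\max\{1/b,\ (4\Delta/\rho)^{1/R}\}<1,\qquad \xi=\tfrac12\ln(b\lambda).$$

Then $0\le\xi-\xi_R\le\ln(4\Delta)/(2R)$, so $R\theta(\xi)=\Lambda(R)+O(1)$.

Join $q$ to nodes $o_1,\dots,o_k$ by edges of weight $\Delta$. Each $o_i$ is the root of a complete $b$-ary tree of depth $R$, whose edges from depth $j-1$ to depth $j$ have weight $\lambda^j$. Each leaf $y$ forms a clique with $k$ new nodes. The clique edges have weight $\omega_y=\lambda^R/2$ if the bit of $y$ is 0, and $\omega_y=\lambda^R/4$ if it is 1.

All degrees lie between $k$ and $\Delta$, and the spread is at most $\rho$. Each tree edge is the unique heaviest edge at its lower endpoint. Every other edge has an endpoint of degree $k$. So Lemma 1 applies, and we may choose $B_0$ and $Z$ independently of the bits. A probe then reveals at most one bit, even if it also returns the feature vector of the probed node.

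Let $H_i=h_{o_i}/h_q$. It depends only on the bits of tree $i$, through the same function for every $i$.

**Lemma 7.** *Let $\iota=e^{-2\Lambda(R)}/T$. There are constants $c_1,c_2>0$ such that changing one bit of tree $i$ from 0 to 1 increases $H_i$ by between $c_1\iota$ and $c_2\iota$, whatever the other bits are.*

*Proof.* Rescale the potentials so that $h_q=1$. Let each $\omega_y$ vary over $[\lambda^R/4,\lambda^R/2]$. For a tree node $v$ other than the root, let $F_v$ be the ratio of $h_v$ to the potential of its parent.

At a leaf, (3) gives $F_y=\alpha/(1+\chi\omega_y\lambda^{-R})$. At an internal node, (1) gives $F_v=\varphi(\bar F)$, where $\bar F$ is the mean ratio of its children and

$$\varphi(F)=\frac{\alpha}{1+b\lambda(1-\alpha F)} .$$

All ratios lie in $[\alpha/\Delta,\alpha]$, and $H_i\in[\alpha/2,\alpha]$.

The map $\varphi$ has the fixed point $F_*=e^{-\xi-\theta(\xi)}\in[\alpha/\Delta,\alpha]$, and $b\lambda F_*=e^{\xi-\theta(\xi)}\le1$. Hence, for $F\in[0,\alpha]$,

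$$|\varphi(F)-F_*|=b\lambda\,\varphi(F)F_*\,|F-F_*|\le\alpha|F-F_*| .$$

A node $j$ levels above the leaves therefore has $|F_v-F_*|\le\alpha^j$. These errors are summable, so every leaf has $h_y=\Theta(F_*^R)$.

After the cliques are eliminated, the potentials in tree $i$ solve a symmetric system $Mh=\alpha\Delta\,e_{o_i}$. The parameter $\omega_y$ occurs only in the term $\chi\omega_y$ of $M_{yy}$. Differentiating gives

$$\frac{\partial H_i}{\partial\omega_y}=-\chi h_y\,(M^{-1})_{o_iy}=-\frac{\chi h_y^2}{\alpha\Delta}.$$

Integrating over an interval of length $\lambda^R/4$ gives a change of $\Theta(\lambda^RF_*^{2R})=\Theta(b^{-R}e^{-2R\theta(\xi)})=\Theta(\iota)$. □

We next identify the top-k set. All roots have the same weighted degree $C_o=\Delta+b\lambda\le C_q$, and every node below a root has weighted degree at most $C_o$. By (1), $q$ has the highest score, and a node below $o_i$ has score at most $\alpha\,x_q(o_i)$.

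By Lemma 7, the values $H_i$ differ by $O(e^{-2\Lambda(R)})$. So for large $R$, ranks $2,\dots,k+1$ are held by the roots. This gives the following fact.

(∗) If $H_i-H_{i^*}\ge t>0$ for all $i\ne i^*$, then the top-k set consists of $q$ and all roots other than $o_{i^*}$, and the gap is $\Omega(t)$.

### 5.3 Theoretical Analysis

**Theorem 2.** *Fix $2\le k<\Delta$ and $1/2\le\alpha<1$. There is $\gamma_0>0$ such that the following holds for all $\rho\ge8\Delta$ and $\gamma\le\gamma_0$. Consider top-k MR search on heat-kernel k-NN graphs with degrees at most $\Delta$, spread at most $\rho$, and gap at least $\gamma$, with no limit on the feature dimension.*

*(a) An algorithm that succeeds with probability at least $2/3$ needs $\Omega(T_{\rm rand})$ expected probes on some input.*

*(b) A deterministic or zero-error algorithm needs $\Omega(T_{\rm det})$ probes on some input.*

*In each case the bound is linear in the size of the hard instance, and it holds even if the edge set is known in advance.*

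*Proof.* (a) Choose $i^*\in\{1,2\}$ uniformly. Let the bits be independent, equal to 1 with probability $1/2-\varepsilon$ in tree $i^*$ and with probability $1/2$ elsewhere. Here $\varepsilon=c_3/\sqrt T$ for a large constant $c_3$.

A monotone coupling and Lemma 7 give $\mathbb EH_i-\mathbb EH_{i^*}\ge c_1c_3\,\iota\sqrt T$ for $i\ne i^*$. The Efron–Stein inequality gives $\operatorname{Var}H_i\le c_2^2\iota^2T$ for every $i$. So, by Chebyshev's inequality, with probability at least $0.99$ the condition of (∗) holds with

$$t=\iota\sqrt T=e^{-2\Lambda(R)}b^{-R/2}.$$

Take $R=R_{\rm rand}-j$. By (2) and the minimality of $R_{\rm rand}$, a large constant $j$ makes the gap at least $\gamma$ in this event. A small $\gamma_0$ makes $R$ as large as required.

Stop the algorithm after 100 times its worst-case expected number of probes. It still identifies $i^*$ with probability at least $2/3-0.02$. Each newly read bit adds $O(\varepsilon^2)$ to the Kullback–Leibler divergence between the transcripts for $i^*=1$ and $i^*=2$. By Pinsker's inequality, the algorithm needs $\Omega(\varepsilon^{-2})=\Omega(T)=\Omega(T_{\rm rand})$ probes.

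(b) Take $R=R_{\rm det}-j$. Set all bits of tree 1 to 0 and all other bits to 1. By Lemma 7 and (∗), the answer omits $o_1$ and the gap is $\Omega(\iota T)=\Omega(e^{-2\Lambda(R)})$.

Suppose that some run stops after fewer than $c_1T/(2(c_1+c_2))$ probes. Flip every unread bit in trees 1 and 2. Lemma 7 now gives $H_i-H_2\ge c_1\iota T/2$ for all $i\ne2$, so the new answer omits $o_2$.

For a large constant $j$, both inputs have gap at least $\gamma$. The run is the same on both, so it is wrong on one of them. □

## 6 EXACT SEARCH WITHOUT A GAP

### 6.1 Overview

A probe bound cannot exceed $n$, so it cannot rule out an $O(n\log n)$ algorithm. We now turn to bit complexity. The heat kernel converts a distance with polynomially many bits into a weight with exponentially many leading zeros. This lets a small k-NN graph evaluate a polynomial of exponential degree.

A *branching program* is a layered directed graph with a source $a$ in layer 0 and a sink $z$ in layer $L\ge1$. Each edge joins consecutive layers and has a label $\pm X^w$, where $w\ge0$ is an integer written in binary. Parallel edges are allowed. The program computes the polynomial $f(X)$ obtained by summing the products of the labels over all paths from $a$ to $z$.

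**Theorem 3.** *Fix $k\ge2$ and $1/2\le\alpha<1$. Given a branching program with $f\ne0$, one can construct integer feature vectors and a query in deterministic polynomial time. For $\sigma=1$, the gap is positive, and the top-k set determines the sign of the lowest-order nonzero coefficient of $f$.*

### 6.2 The Reduction

*Proof.* In this proof, constants depend only on $k$ and $\alpha$. Let $N$ be the number of nodes and edges of the program, and let $D$ be the sum of its exponents. For a large integer constant $c$, put

$$X_0=e^{-(N+2)},\qquad \varepsilon=e^{-c(N+2)(D+N)},\qquad H=e^c .$$

There are at most $2^N$ paths. Hence $f(X_0)$ has the sign of the lowest coefficient, and $|f(X_0)|\ge X_0^D/2$.

*The graph.* A *unit clique* is a clique on $k+1$ nodes whose edges have weight 1.

1. Each program node $y$ has two copies $y^+,y^-$, and each copy lies in its own unit clique.
2. For each program edge $y\to y'$ with label $\varsigma X^w$ and each sign $\nu$, create a *connector*. Join it to $y^\nu$, to $y'^{\,\nu\varsigma}$, and to $k-2$ nodes of a new unit clique. All $k$ of its edges have weight $\varepsilon X_0^w$.
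3. Join $q$ to $a^+$ and $a^-$ with weight $H$. Join $q$ with weight $eH$ to $k-2$ *fillers*, each in its own unit clique.
4. Place $z^-$ in a second unit clique.

Every edge has an endpoint of degree $k$, except possibly for edges inside a connector's clique. Those edges are among the $k$ strictly heaviest at their endpoints. All weights have integer logarithms with polynomially many bits, so Lemma 1 supplies the integer vectors.

*The ranking.* A node that is neither $q$ nor a neighbour of $q$ has weighted degree at most $3k$. By (1), its score is at most $\delta h_q\sqrt{3k/C_q}$.

A neighbour $v$ joined to $q$ with weight $\omega$ has $\omega\le C_v\le\omega+3k$ and $\alpha\omega h_q/C_v\le h_v\le\alpha h_q$. Its score is therefore

$$(1+O(k/H))\,\alpha\delta h_q\sqrt{\omega/C_q}.$$

For large $c$, the first $k-1$ ranks go to $q$ and the fillers, and the next two go to $a^+$ and $a^-$. These two nodes have equal weighted degrees. So the top-k set reveals the sign of $h_{a^+}-h_{a^-}$, provided that this difference is nonzero.

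*The sign.* Eliminate the connectors and the auxiliary clique nodes from (1). By (3), a unit clique at a copy contributes $\chi$ to its diagonal entry.

Consider a connector with edge weight $\omega\le\varepsilon$. After its own clique is eliminated, its diagonal entry is $k\omega(1+O(\varepsilon))$. Eliminating the connector then creates an entry $-\mu$ between its two copies, where $\mu=(\alpha^2\omega/k)(1+O(\varepsilon))$. Its net contribution to their diagonal entries is $O(\varepsilon)$. The two connectors of one program edge give identical values.

Put $d_y=h_{y^+}-h_{y^-}$, and subtract the equation of $y^-$ from that of $y^+$. The terms containing $h_q$ cancel. The only asymmetry is the clique of Step 4, so

$$Sd=\chi\,h_{z^-}\,e_z .$$

Here $S_{yy}=\chi+O(N\varepsilon)$, with an additional $H$ at $y=a$. Each program edge contributes $-\varsigma\mu$ to the two corresponding off-diagonal entries.

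Since $f\ne0$, the node $z^-$ is connected to $q$, and $h_{z^-}>0$. Thus $d_a$ has the sign of $(S^{-1})_{az}$.

Expand $S^{-1}$ about its diagonal as a sum over walks. The walks of length $L$ from $a$ to $z$ are exactly the paths of the program, and there are no shorter ones. Their total contribution is

$$\frac{(\alpha^2\varepsilon/k)^L}{(\chi+H)\chi^L}\Big(f(X_0)+O(2^NN^2\varepsilon)\Big).$$

Longer walks contribute at most $\chi^{-1}\sum_{i>L}(N\varepsilon/\chi)^i$ in absolute value. After division by the positive prefactor, the two errors total at most $H\,e^{O(N^2)}\varepsilon$. For large $c$ this is less than $X_0^D/2$. Hence $d_a$ is nonzero and has the sign of $f(X_0)$. □

### 6.3 Consequences

Given integer matrices $M_1,\dots,M_t$ of order $r$, *symbolic determinant identity testing* asks whether $\det(\sum_iX_iM_i)$ is the zero polynomial [8]. In the *weighted* problem, each $X_i$ has a nonnegative integer weight $w_i$ written in binary. The task is to find the least total weight of a monomial that occurs in the determinant.

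**Corollary 2.** *Fix $k\ge2$ and $1/2\le\alpha<1$. Suppose exact top-k MR search, on binary-encoded integer features with $\sigma=1$ and positive gap, has a deterministic polynomial-time algorithm. Then so do symbolic determinant identity testing and its weighted version. A bounded-error polynomial-time algorithm for the search gives one for the weighted problem.*

*Proof.* Let $J=(r+1)^{t+1}$ and substitute $X_i=X^{Jw_i+(r+1)^i}$. Distinct monomials receive distinct exponents. If the resulting polynomial $f$ is nonzero, the least weight is $\lfloor\operatorname{ord}f/J\rfloor$, where $\operatorname{ord}f$ is its lowest exponent.

The determinant has a layered branching program of polynomial size, constructible in polynomial time, whose labels are $\pm1$ and signed matrix entries [15]. Integer coefficients are produced by chains of parallel edges. So $f$ has a polynomial-size program of our form, and so do the two polynomials $f(X^2)\pm X^{2j+1}$.

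These two polynomials are nonzero. Their lowest coefficients have different signs exactly when $f=0$ or $\operatorname{ord}f>j$. Theorem 3 and binary search on $j$ now decide whether $f=0$ and find $\operatorname{ord}f$. In the randomized case, each call is first amplified by repetition. □

Derandomizing this identity test is a long-standing open problem, and it would imply new circuit lower bounds [12]. For the weighted problem we know of no polynomial-time algorithm, even a randomized one.

Corollary 2 is a barrier rather than an unconditional time lower bound. It uses coordinates with polynomially many bits, and it does not conflict with bounds that charge one unit for an exact real operation.

## 7 CONCLUSION

For fixed damping factor and degree bound, this article determines the probe complexity of exact top-k MR search up to polylogarithmic factors, for every weight spread of at least $8\Delta$. Local search from both ends, followed by sampling, attains the randomized bound. A narrow heat kernel raises the worst-case exponent and greatly widens the separation between randomized and deterministic search, although only a small fraction of queries can be affected. Without a gap, any polynomial bound on the bit complexity would resolve an open problem about symbolic determinants.

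Our hard instances use a feature dimension at least linear in $n$. Whether the same limits hold in low dimension is left open.
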